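# A Short Regret Analysis of Bandit Frank-Wolfe over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit Frank-Wolfe with line search (BFW-LS) uses one loss value and one linear optimization per round. Zhang et al. (PAKDD 2024) proved that its regret over strongly convex sets is $O(T^{3/4})$, both in expectation and with high probability. Their analysis needs a bound on the optimization error at every round, and bounds of this kind are established by an induction with several cases. In this paper, we give a short proof that needs no such bound. Two telescoping sums limit the total progress of the line search, and each step makes progress at least proportional to the cube of the error it leaves behind. This yields both guarantees for the same algorithm, parameters, and assumptions, with smaller constants. A variation of the argument shows that BFW-LS has $O(T^{3/4})$ regret even when the set is not strongly convex.

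**Keywords:** Projection-Free · Bandit Convex Optimization · Strongly Convex Sets

## 1 Introduction

Online convex optimization (OCO) models sequential decision making as a game of $T$ rounds [8,18]. In round $t$, a learner picks $\mathbf x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ and pays $f_t(\mathbf x_t)$, where $f_t$ is a convex function chosen by an adversary. Performance is measured by

$$\mathrm{Regret}(T)=\sum_{t=1}^T f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T f_t(\mathbf x).$$

Classical algorithms need gradients of the losses and projections onto $\mathcal K$. In projection-free bandit convex optimization (BCO), the learner sees only the number $f_t(\mathbf x_t)$ and accesses $\mathcal K$ through linear optimization.

For this problem, Chen et al. [2] obtained $O(T^{4/5})$ expected regret, and Garber and Kretzu [6] reached $O(T^{3/4})$ by grouping the rounds into blocks. Zhang et al. [17] then proposed BFW-LS, which updates in every round. They proved that its regret over strongly convex sets is $O(T^{3/4})$, in expectation and with high probability.

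BFW-LS chases the iterates of follow the regularized leader (FTRL), which we call the leaders, with one Frank-Wolfe (FW) step [4] per round. The difficulty is to show that it stays close to them. Zhang et al. do so through an $O(t^{-1/2})$ bound on the optimization error at each round $t$.

In this paper, we bound only the *average* distance to the leaders, which is all that the regret requires. Let $e_t$ be the distance in round $t$, and let $\Delta_t$ be the amount by which the line search decreases the FTRL objective. We prove

$$\frac{\alpha}{8}\sum_{t=1}^T e_t^3\;\le\;\sum_{t=1}^T\Delta_t\;\le\;\lambda\sum_{t=1}^T e_t+\frac{T\lambda^2}{4},$$

where $\alpha$ measures the curvature of $\mathcal K$ and $\lambda=O(T^{-1/2})$. The left side is cubic in the distances and the right side is linear, so the average distance is $O(T^{-1/4})$. The right inequality comes from the same telescoping sum that bounds the regret of FTRL, so one calculation serves both purposes. The only results we import are the one-point gradient identity and the Hoeffding–Azuma inequality.

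## 2 Related Work

This section describes the earlier analyses and the ideas we take from them.

### 2.1 Projection-Free OCO Algorithms

Hazan and Kale [9] introduced online Frank-Wolfe (OFW) and bounded its optimization error by induction over the rounds. Offline, Garber and Hazan [5] showed that FW with line search converges faster over strongly convex sets. Wan and Zhang [14] combined the two and obtained $O(T^{2/3})$ regret over such sets. Their proof posits a decay rate for the error, bounds the movement of the leaders, applies the contraction lemma of [5], and closes the induction in three cases. A be-the-leader lemma then bounds the regret of FTRL.

The closest work in spirit is that of Weibel et al. [15], extended in [16]. It also avoids a per-round error bound, by adding the squared distance to the leader to the FTRL potential. Its one-step inequality is a sum-of-squares certificate found with semidefinite programming. That analysis treats fixed step sizes and full information. Substituting the $O(T^{1/4})$ norm of the bandit gradient estimates into its bound gives only $O(T)$.

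Three of our ingredients are known. The left inequality of Lemma 3 is the standard analysis of FTRL through its optimal values (see [12,15]). The midpoint argument and the lower bound on the gradient norm in Lemma 4 are from Garber and Hazan [5]. Summing the decreases of FW steps is familiar from nonconvex optimization [11] and from counting oracle calls [6]. Our contribution is to bound this sum by the FTRL calculation itself and to compare it with the distances left after each step, which removes the induction and its cases.

### 2.2 Bandit Convex Optimization

The one-point gradient estimator and the reduction to smoothed losses are due to Flaxman et al. [3]. We use them, and split the regret at the leaders, as in [2,6]. The $O(T^{3/4})$ projection-free methods for general sets in [6,7] rely on blocks, and the corresponding high-probability bound is $O(T^{3/4}\sqrt{\log T})$ [13].

The results we reprove are Theorems 1 and 2 of Zhang et al. [17]. They rest on Lemma 3 of that paper, a bandit counterpart of Lemma 1 in [14]. The proofs of [17] are in a supplement that was not available to us, so our comparison of techniques relies on its main text and on the complete proof in [14].

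## 3 Main Results

We recall the setting and the algorithm of [17], and then state our lemmas and theorems. All proofs are in Section 4.

### 3.1 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal B^d$ and $\mathcal S^d$ are the unit ball and sphere, and $\sum_t$ runs over $t=1,\dots,T$. The set $\mathcal K$ is closed and convex.

**Definition 1.** The set $\mathcal K$ is $\alpha_K$-strongly convex, where $\alpha_K>0$, if for all $\mathbf x,\mathbf y\in\mathcal K$ and $\theta\in[0,1]$ it contains the ball with center $\theta\mathbf x+(1-\theta)\mathbf y$ and radius $\theta(1-\theta)\frac{\alpha_K}{2}\|\mathbf x-\mathbf y\|^2$.

**Assumption 1.** $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$ for some $r,R>0$.

**Assumption 2.** Every $f_t$ is convex and $G$-Lipschitz on $\mathcal K$.

**Assumption 3.** The losses are fixed before the game, and $|f_t|\le M$ on $\mathcal K$.

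We regard $f_t$ as convex and $G$-Lipschitz on all of $\mathbb R^d$, through the extension $\mathbf x\mapsto\min_{\mathbf y\in\mathcal K}\{f_t(\mathbf y)+G\|\mathbf x-\mathbf y\|\}$. For $\delta>0$, the smoothed loss $\widehat f_t(\mathbf x)=\mathbb E_{\mathbf u\sim\mathcal B^d}[f_t(\mathbf x+\delta\mathbf u)]$ is then also convex and $G$-Lipschitz. We use two classical facts.

**Lemma 1 (Flaxman et al. [3]).** *The function $\widehat f_t$ is differentiable, and $\nabla\widehat f_t(\mathbf x)=\mathbb E_{\mathbf u\sim\mathcal S^d}\left[\frac d\delta f_t(\mathbf x+\delta\mathbf u)\mathbf u\right]$.*

**Lemma 2 (Hoeffding–Azuma [1,10]).** *Let $X_1,\dots,X_T$ be adapted to a filtration $(\mathcal F_t)$ and take values in $[-b,b]$. Then $Z=\sum_t(\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t)$ has mean zero. For any $\gamma\in(0,1)$, it satisfies $Z\le b\sqrt{2T\ln(1/\gamma)}$ with probability at least $1-\gamma$.*

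This is the form of the inequality for increments that, given the past, lie in an interval of length $2b$.

### 3.2 The BFW-LS Algorithm

Let $\mathcal K_\delta=(1-\delta/r)\mathcal K$ and fix $\mathbf y_1\in\mathcal K_\delta$. Given gradient estimates $\mathbf g_1,\dots,\mathbf g_t$, the FTRL objective is

$$F_t(\mathbf y)=\eta\sum_{\tau=1}^t\langle\mathbf g_\tau,\mathbf y\rangle+\|\mathbf y-\mathbf y_1\|^2,\qquad t=0,\dots,T.$$

**Algorithm 1 (BFW-LS [17]).** For $t=1,\dots,T$:

1. Draw $\mathbf u_t$ uniformly from $\mathcal S^d$ and play $\mathbf x_t=\mathbf y_t+\delta\mathbf u_t$.
2. Set $\mathbf g_t=\frac d\delta f_t(\mathbf x_t)\mathbf u_t$.
3. Find $\mathbf v_t\in\operatorname{argmin}_{\mathbf y\in\mathcal K_\delta}\langle\nabla F_t(\mathbf y_t),\mathbf y\rangle$.
4. Find $\sigma_t\in\operatorname{argmin}_{\sigma\in[0,1]}\ \sigma\langle\nabla F_t(\mathbf y_t),\mathbf v_t-\mathbf y_t\rangle+\sigma^2\|\mathbf v_t-\mathbf y_t\|^2$.
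5. Set $\mathbf y_{t+1}=\mathbf y_t+\sigma_t(\mathbf v_t-\mathbf y_t)$.

As in [17], the parameters are

$$\delta=cT^{-1/4},\qquad \eta=\frac{cR}{dM(T+2)^{3/4}},\tag{1}$$

where $c>0$ is any constant with $\delta\le r$. The point $\mathbf x_t$ is feasible because it is a convex combination of a point of $\mathcal K$ and $r\mathbf u_t$. Consequently,

$$\|\mathbf g_t\|\le\frac{dM}{\delta}\qquad\text{and}\qquad\eta\|\mathbf g_t\|\le\lambda:=\frac{R}{\sqrt T}.\tag{2}$$

### 3.3 Theoretical Guarantees

All statements below concern Algorithm 1 with parameters (1), under Assumptions 1–3. Define

$$\mathbf y_t^*=\operatorname*{argmin}_{\mathbf y\in\mathcal K_\delta}F_{t-1}(\mathbf y),\qquad m_t=\min_{\mathbf y\in\mathcal K_\delta}F_t(\mathbf y),$$

$$e_t=\|\mathbf y_t-\mathbf y_t^*\|,\qquad \Delta_t=F_t(\mathbf y_t)-F_t(\mathbf y_{t+1}).$$

In particular, $m_0=0$ and $e_1=0$. The next two lemmas hold for every outcome of the sampling. The first compares $m_T$ with the linear losses of the leaders and of the algorithm.

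**Lemma 3.** *We have*

$$\eta\sum_t\langle\mathbf g_t,\mathbf y_t^*\rangle-\frac{T\lambda^2}{4}\;\le\;m_T\;\le\;\eta\sum_t\langle\mathbf g_t,\mathbf y_t\rangle-\sum_t\Delta_t .$$

The second says that a step which ends far from the leader must have made large progress.

**Lemma 4.** *Let $\mathcal K$ be $\alpha_K$-strongly convex and let $\alpha=\min\{\alpha_K,2/R\}$. Then $\Delta_t\ge\alpha e_{t+1}^3/8$ for $t=1,\dots,T$.*

Together they give the main theorem.

**Theorem 1.** *Let $\mathcal K$ be $\alpha_K$-strongly convex, let $\alpha=\min\{\alpha_K,2/R\}$, and put*

$$B=\frac{17RdM}{4c}(T+2)^{3/4}+\Big(2+\frac Rr\Big)cGT^{3/4}+3G\sqrt{\frac R\alpha}\,T^{3/4}.$$

*Then $\mathbb E[\mathrm{Regret}(T)]\le B$. Moreover, for any $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\mathrm{Regret}(T)\le B+\frac{2RdM}{c}\sqrt{2\ln\frac1\gamma}\;T^{3/4}.$$

**Remark 1.** Theorem 1 implies Theorems 1 and 2 of [17], including their constants. With $C=\max\{16R^2,4096/(3\alpha_K^2)\}$, the expected bound there is

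$$\frac{4RdM(T+2)^{3/4}}{c}+\frac{RdMT^{3/4}}{c}+\Big(3+\frac Rr\Big)cGT^{3/4}+\frac{4\sqrt C\,G(T+2)^{3/4}}{3}.$$

This is at least $B$, because $\frac14(T+2)^{3/4}\le T^{3/4}$ and $R/\alpha\le\max\{R^2,\alpha_K^{-2}\}\le C/16$. The high-probability bound there adds our deviation term and a further $2RG\sqrt{2T\ln(1/\gamma)}$.

Lemma 3 retains the inner products with $\mathbf g_t$, so the noise in them can cancel across rounds. This leads to an additional result, which is not needed for Theorem 1.

**Theorem 2.** *Let $\mathcal K$ be convex, but not necessarily strongly convex, and put*

$$B'=\frac{9RdM}{2c}(T+2)^{3/4}+\Big(2+\frac Rr\Big)cGT^{3/4}+3GR\Big(\frac{cG}{dM}\Big)^{1/3}T^{3/4}.$$

*Then $\mathbb E[\mathrm{Regret}(T)]\le B'$. Moreover, for any $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\mathrm{Regret}(T)\le B'+\frac{4RdM}{c}\sqrt{2\ln\frac1\gamma}\;T^{3/4}.$$

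**Remark 2.** Thus the $O(T^{3/4})$ rate, with no logarithmic factor in $T$, requires neither blocks nor curvature. We are not aware of an earlier proof of this for a bandit FW method. Theorem 2 does not contain Theorem 1, since its last term grows with $cG/(dM)$ and its deviation term is twice as large.

## 4 Theoretical Analysis

Since $F_t$ is quadratic, for all $\mathbf y,\mathbf y'$ we have

$$F_t(\mathbf y')=F_t(\mathbf y)+\langle\nabla F_t(\mathbf y),\mathbf y'-\mathbf y\rangle+\|\mathbf y'-\mathbf y\|^2.\tag{3}$$

Expanding at the minimizer, where the linear term is nonnegative on $\mathcal K_\delta$, gives

$$F_t(\mathbf y)\ge m_t+\|\mathbf y-\mathbf y_{t+1}^*\|^2\qquad\text{for all }\mathbf y\in\mathcal K_\delta.\tag{4}$$

### 4.1 Proof of Lemma 3

Recall that $F_t(\mathbf y)=F_{t-1}(\mathbf y)+\eta\langle\mathbf g_t,\mathbf y\rangle$. By (4) and (2), every $\mathbf y\in\mathcal K_\delta$ satisfies

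$$F_t(\mathbf y)-m_{t-1}-\eta\langle\mathbf g_t,\mathbf y_t^*\rangle\;\ge\;\|\mathbf y-\mathbf y_t^*\|^2-\lambda\|\mathbf y-\mathbf y_t^*\|\;\ge\;-\frac{\lambda^2}{4}.$$

Minimizing over $\mathbf y$ and summing over $t$ proves the left inequality. For the right one, sum the identity

$$F_t(\mathbf y_{t+1})-F_{t-1}(\mathbf y_t)=\eta\langle\mathbf g_t,\mathbf y_t\rangle-\Delta_t$$

and use $F_0(\mathbf y_1)=0$ and $F_T(\mathbf y_{T+1})\ge m_T$. ∎

### 4.2 Proof of Lemma 4

Write $\mathbf w=\nabla F_t(\mathbf y_t)$, $\Gamma=\langle\mathbf w,\mathbf y_t-\mathbf v_t\rangle$, $\ell=\|\mathbf y_t-\mathbf v_t\|$, and $e=e_{t+1}$. By (3) and the line search,

$$\Delta_t=\max_{\sigma\in[0,1]}\ \sigma(\Gamma-\sigma\ell^2)\ge0.\tag{5}$$

Using (4), then $\Delta_t\ge0$, then (3), we get

$$e^2\le F_t(\mathbf y_{t+1})-m_t\le F_t(\mathbf y_t)-m_t=\langle\mathbf w,\mathbf y_t-\mathbf y_{t+1}^*\rangle-\|\mathbf y_t-\mathbf y_{t+1}^*\|^2.$$

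The right side is at most $\Gamma$ by the choice of $\mathbf v_t$, and at most $\|\mathbf w\|^2/4$ by completing the square. Hence

$$\Gamma\ge e^2\qquad\text{and}\qquad\|\mathbf w\|\ge2e.\tag{6}$$

The set $\mathcal K_\delta$ contains the ball of radius $\alpha\ell^2/8$ centered at $(\mathbf y_t+\mathbf v_t)/2$. This follows from Definition 1 with $\theta=1/2$, because scaling $\mathcal K$ by $\rho=1-\delta/r$ multiplies radii by $\rho$ and squared lengths by $\rho^2\le\rho$. The minimum of $\langle\mathbf w,\cdot\rangle$ on this ball is therefore at least $\langle\mathbf w,\mathbf v_t\rangle$, which gives

$$\frac\Gamma2\ge\frac{\alpha\ell^2}{8}\|\mathbf w\|\ge\frac{\alpha e}{4}\,\ell^2.$$

Take $\sigma=\alpha e/4$ in (5), which is allowed since $\alpha\le2/R$ and $e\le2R$. Then $\Delta_t\ge\sigma\Gamma/2\ge\alpha e^3/8$. ∎

### 4.3 Proof of Theorem 1

**Distance to the leaders.** Let $\bar e=\frac1T\sum_te_t$. We apply, in order, Jensen's inequality, Lemma 4 with $e_1=0$, and Lemma 3 with (2):

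$$\frac\alpha8\,\bar e^{\,3}\le\frac{\alpha}{8T}\sum_te_t^3\le\frac1T\sum_t\Delta_t\le\lambda\bar e+\frac{\lambda^2}{4}.$$

Writing $\bar e=s\sqrt{\lambda/\alpha}$, this becomes $s(s^2-8)\le2\sqrt{\alpha\lambda}$. The right side is less than $3$ because $\alpha\lambda\le2$, so $s<3$. Therefore

$$\sum_te_t\le3\sqrt{R/\alpha}\;T^{3/4}.\tag{7}$$

**Regret of the leaders.** Let $\mathbf x^*$ minimize $\sum_tf_t$ over $\mathcal K$, and put $\mathbf z=(1-\delta/r)\mathbf x^*\in\mathcal K_\delta$. By Assumption 3, $\mathbf z$ is deterministic. We have $m_T\le F_T(\mathbf z)\le\eta\sum_t\langle\mathbf g_t,\mathbf z\rangle+4R^2$ and $T\lambda^2=R^2$. The left inequality of Lemma 3 thus gives

$$\sum_t\langle\mathbf g_t,\mathbf y_t^*-\mathbf z\rangle\le\frac{17R^2}{4\eta}.\tag{8}$$

**Return to the true losses.** Lipschitz continuity and Jensen's inequality give

$$f_t(\mathbf x_t)\le f_t(\mathbf y_t)+G\delta\le\widehat f_t(\mathbf y_t)+G\delta,\qquad \widehat f_t(\mathbf z)\le f_t(\mathbf x^*)+G\delta+\frac{G\delta R}{r}.$$

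Let $\nabla_t=\nabla\widehat f_t(\mathbf y_t)$, so that $\|\nabla_t\|\le G$. By the convexity of $\widehat f_t$,

$$\mathrm{Regret}(T)\le\Big(2+\frac Rr\Big)cGT^{3/4}+\sum_t\langle\nabla_t,\mathbf y_t-\mathbf z\rangle.\tag{9}$$

Splitting the last sum at the leaders yields

$$\sum_t\langle\nabla_t,\mathbf y_t-\mathbf z\rangle\le G\sum_te_t+\sum_t\langle\mathbf g_t,\mathbf y_t^*-\mathbf z\rangle+Z,\qquad Z=\sum_t\langle\nabla_t-\mathbf g_t,\mathbf y_t^*-\mathbf z\rangle.$$

Together with (7), (8), and the value of $\eta$, this shows that $\mathrm{Regret}(T)\le B+Z$.

Finally, let $\mathcal F_t$ be the history through round $t$. Both $\mathbf y_t$ and $\mathbf y_t^*$ are $\mathcal F_{t-1}$-measurable, and $\mathbb E[\mathbf g_t\mid\mathcal F_{t-1}]=\nabla_t$ by Lemma 1. So Lemma 2 applies to $Z$ with $X_t=\langle\mathbf g_t,\mathbf y_t^*-\mathbf z\rangle$ and $b=2RdM/\delta$, which proves both claims. ∎

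### 4.4 Proof of Theorem 2

Lemma 3 and relations (5), (6), (8), and (9) do not use strong convexity of $\mathcal K$. In (5), take $\sigma=e^2/(8R^2)\le1/2$. Since $\ell\le2R$, we have $\sigma\ell^2\le e^2/2\le\Gamma/2$, and hence $\Delta_t\ge e_{t+1}^4/(16R^2)$. With $e_1=0$, Lemma 3 now gives

$$\sum_t\langle\mathbf g_t,\mathbf y_t^*-\mathbf y_t\rangle\le\frac{R^2}{4\eta}-\sum_t\frac{e_t^4}{16R^2\eta}.$$

Let $\mathbf p_t=2\mathbf y_t^*-\mathbf y_t$ be the reflection of $\mathbf y_t$ through the leader. This point need not be feasible. Adding (8) to the last inequality, we obtain

$$\sum_t\langle\mathbf g_t,\mathbf p_t-\mathbf z\rangle\le\frac{9R^2}{2\eta}-\sum_t\frac{e_t^4}{16R^2\eta}.$$

We now split the sum in (9) at $\mathbf p_t$. Since $\|\mathbf y_t-\mathbf p_t\|=2e_t$,

$$\sum_t\langle\nabla_t,\mathbf y_t-\mathbf z\rangle\le\frac{9R^2}{2\eta}+\sum_t\Big(2Ge_t-\frac{e_t^4}{16R^2\eta}\Big)+Z',\qquad Z'=\sum_t\langle\nabla_t-\mathbf g_t,\mathbf p_t-\mathbf z\rangle.$$

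The expression in parentheses is largest at $e_t=2(GR^2\eta)^{1/3}$, where it equals

$$3G(GR^2\eta)^{1/3}\le3GR\Big(\frac{cG}{dM}\Big)^{1/3}T^{-1/4}.$$

Thus $\mathrm{Regret}(T)\le B'+Z'$. The point $\mathbf p_t$ is $\mathcal F_{t-1}$-measurable and $\|\mathbf p_t-\mathbf z\|\le4R$. Lemma 2 with $X_t=\langle\mathbf g_t,\mathbf p_t-\mathbf z\rangle$ and $b=4RdM/\delta$ completes the proof. ∎

## 5 Conclusion

We have reproved the expected and high-probability regret bounds of BFW-LS over strongly convex sets, with smaller constants. Comparing an upper and a lower bound on the total progress of the line search replaces the per-round error bound, along with its induction, its cases, and the separate stability estimate for the leaders. The same comparison shows that the algorithm keeps the $O(T^{3/4})$ rate over general convex sets.
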